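# A Tight Lower Bound for Minimum-Power Edge-Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Min-Power $k$-Edge-Disjoint Paths* problem (MP$k$-EDP) we seek a subgraph with $k$ edge-disjoint $(s,t)$-paths, and each node pays for the most expensive edge that it uses. Hajiaghayi, Kortsarz, Mirrokni, and Nutov proved a hardness threshold of $2^{\log^{1-\varepsilon}n}$ for directed graphs. Nutov later obtained ratio $O(\sqrt k)$ for simple undirected graphs. We show that the order of this ratio is optimal, assuming that Clique has no randomized fixed-parameter algorithm (the randomized form of FPT $\neq$ W[1]). Under this assumption, for every computable, nondecreasing, unbounded function $\varphi$, ratio $\sqrt k/\varphi(k)$ cannot be achieved even in time $f(k)\,n^{O(1)}$, and ratio $n^{1/\varphi(n)}$ cannot be achieved in polynomial time. Both bounds hold for simple graphs with unit costs, whether undirected or directed and acyclic.

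## 1. Introduction

A station in a wireless network reaches all stations within its range by a single transmission. Several routes through one station therefore need no more power there than the most demanding of them. We study how much of this saving an efficient algorithm can find when the routes must be edge-disjoint.

Let $G$ be a graph with nonnegative edge costs. The *power* of a node is the largest cost of an edge incident to it (leaving it, if $G$ is directed), or zero if there is no such edge. The power of $G$ is the sum of the powers of its nodes. An instance of MP$k$-EDP consists of a simple graph $\mathcal G$ on $n$ nodes with edge costs, two nodes $s,t$, and an integer $k$. The goal is to find a minimum-power subgraph containing $k$ edge-disjoint $(s,t)$-paths. We write opt for the optimal value, with $\mathrm{opt}=\infty$ for an infeasible instance. With unit costs, the power is the number of nodes used, not counting $t$ in the directed case.

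Hajiaghayi, Kortsarz, Mirrokni, and Nutov [5] showed that directed MP$k$-EDP has no $O(2^{\log^{1-\varepsilon}n})$-approximation unless NP has quasi-polynomial time algorithms. The best known ratio was for a long time $k$, and obtaining a sublinear ratio was open even for unit costs [9, 12]. Nutov [13] gave ratio $2\sqrt{2k}$ for undirected graphs. He also showed that a minimal solution on $v$ nodes, directed or not, has at most $\sqrt{2k}\,v$ edges. Hence a min-cost flow gives ratio $O(\sqrt k)$ for directed graphs with unit costs as well.

Further evidence of hardness comes from Densest Subgraph, for which a ratio $\rho$ for undirected MP$k$-EDP gives ratio $O(\rho^2)$ [7, 12]. For that problem, Manurangsi [10] excluded ratio $n^{1/(\log\log n)^{c}}$, for some constant $c$, under the Exponential Time Hypothesis (ETH). He excluded every ratio $n^{o(1)}$ under the stronger Gap-ETH. The work closest to ours is by Manurangsi, Rubinstein, and Schramm [11]. They proved essentially tight bounds in terms of $k$ for Densest $k$-Subgraph, Smallest $k$-Edge Subgraph, and related problems. Their bounds point to a barrier at $\sqrt k$, but they rest on an average-case assumption, the Strongish Planted Clique Hypothesis.

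We use only the worst-case hardness of exact Clique. Throughout, algorithms may be randomized with bounded error, and $f$ denotes an arbitrary computable function.

**Hypothesis W.** No algorithm decides whether a graph on $\nu$ vertices has a clique of size $h$ in time $f(h)\,\nu^{O(1)}$.

This is the randomized form of FPT $\ne$ W[1], and it follows from randomized ETH (see [3]). We prove:

**Theorem 1.** *Assume Hypothesis W, and let $\varphi$ be a computable, nondecreasing, unbounded positive function. Then* MP$k$-EDP *admits*

*(i) no $\sqrt k/\varphi(k)$-approximation algorithm with running time $f(k)\,n^{O(1)}$;*

*(ii) no polynomial time $n^{1/\varphi(n)}$-approximation algorithm.*

*This holds for unit costs, both in undirected graphs and in directed acyclic graphs, and even if the ratio is required only for sufficiently large $k$ (respectively, $n$).*

Part (i) shows that the order of the ratio in [13] cannot be improved. Part (ii) raises the threshold of [5] to all subpolynomial ratios of the stated form, although under a different assumption from the one in [5]. Theorem 1 leaves room for improving the constant in front of $\sqrt k$. Under ETH, such improvements must be paid for in the exponent of the running time.

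**Theorem 2.** *Assume randomized ETH. There is $\delta>0$ such that for every sufficiently small $\varepsilon>0$, no algorithm with running time $f(k)\,n^{\delta/\varepsilon^{1/10}}$ approximates* MP$k$-EDP *within $\varepsilon\sqrt k$ for all sufficiently large $k$. This holds for the same classes of instances as in Theorem 1.*

Both theorems come from one reduction. Its source is the following problem, which is equivalent to Clique under parameterized reductions [3].

**The Multicolored Clique Problem:**

*Instance:* A graph $\Gamma$ on $\nu$ vertices, partitioned into $h\ge3$ nonempty independent sets called colors.

*Question:* Does $\Gamma$ have a clique of size $h$?

**Theorem 3.** *There is a randomized algorithm that, given $\Gamma$ and an integer $N>h$, constructs a unit cost instance of* MP$k$-EDP *with $k=N^2$. The instance has at most $N^{O(h^4)}\nu^4$ nodes, and the running time is polynomial in this bound. With probability at least $0.9$ the following holds, where $\gamma=\gamma(h)=O(h^8)$ is given in (2) below.*

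*(i) If $\Gamma$ has an $h$-clique, then $\mathrm{opt}\le h^2k$.*

*(ii) Otherwise, for every $j\le k$, every subgraph with $j$ edge-disjoint $(s,t)$-paths has power at least $jN/\gamma$. In particular, $\mathrm{opt}\ge k^{3/2}/\gamma$.*

*The instance can be taken to be undirected, or directed and acyclic.*

The idea is as follows. A candidate clique is encoded by a subspace $W$ of half the dimension of a vector space. There are too many such subspaces to list, and a node knows only a small part of $W$ or of $W^\perp$. The nodes are arranged in layers, and adjacency is orthogonality. After a random thinning of the nodes, many paths can share few nodes only if one of them agrees with a single $W$ in all layers. Each odd layer can then test a different edge of the clique. The instances may have dense subgraphs even when $\Gamma$ has no clique, so the argument depends on the paths having to cross every layer.

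Several ingredients are borrowed. Chalermsook et al. [2], building on [10], sampled nodes to destroy unwanted bicliques while keeping a planted one. Sparsity of small subgraphs is also the goal of the soundness analysis in [11]. Lin [8] created a gap from exact Clique by composing it with an algebraic or random gadget. Random sets meeting all low-dimensional subspaces in few points, and their incidence graphs, appear in [1, 14]. Property (A) below is a weak form of the subspace designs of [4].

Table 1 compares our bounds with the known ratios.

| MP$k$-EDP | Approximation ratio | Excluded under Hypothesis W |
|---|---|---|
| Undirected | $O(\sqrt k)$ [13] | $\sqrt k/\varphi(k)$ and $n^{1/\varphi(n)}$ |
| Directed, unit costs | $O(\sqrt k)$ [13] | $\sqrt k/\varphi(k)$ and $n^{1/\varphi(n)}$ |
| Directed, general costs | $k$ (see [13]) | $\sqrt k/\varphi(k)$ and $n^{1/\varphi(n)}$ |

**Table 1.** The dependence on $k$ is tight in the first two rows. A gap remains in the third.

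In Section 2 we derive Theorems 1 and 2 from Theorem 3. Theorem 3 is proved in Section 3, except for its main combinatorial lemma, which is proved in Section 4.

## 2. Proof of Theorems 1 and 2

Suppose that on the instances of Theorem 3 an algorithm has ratio
$$\rho<\frac{N}{h^2\gamma}. \tag{1}$$
Then we can decide whether $\Gamma$ has an $h$-clique. Construct the instance, and reject if a maximum flow computation shows it to be infeasible. Otherwise run the algorithm, repeating it a constant number of times if it is randomized. Accept if and only if it finds a feasible solution of power less than $kN/\gamma$. By Theorem 3 this test has bounded error. It remains to choose $N$.

**Proof of Theorem 1:** For (i), compute an integer $N>h$ with $\varphi(N^2)>h^2\gamma$, large enough for the guarantee of the algorithm to apply. Then (1) holds. Since $N$ and $k$ depend only on $h$, the test contradicts Hypothesis W.

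For (ii), let $N=\lfloor \nu^{1/h^4}\rfloor$. The instance has at most $\nu^a$ nodes for an absolute integer constant $a\geq 1$. Add isolated nodes so that $n=\nu^a$. Suppose that $\nu$ is large enough for the guarantee to apply, and that
$$\varphi(\nu)\ge 2ah^4 \qquad\text{and}\qquad \nu^{1/(2h^4)}>2h^2\gamma .$$
Then $N>h$, and
$$n^{1/\varphi(n)}\le \nu^{1/(2h^4)}<\frac{\nu^{1/h^4}}{2h^2\gamma}\le\frac N{h^2\gamma}.$$
So (1) holds, and the test takes time $\nu^{O(1)}$. In the remaining case $\nu$ is bounded by a computable function of $h$, and we use exhaustive search. Again Hypothesis W is contradicted. $\square$

**Proof of Theorem 2:** By the Sparsification Lemma [6], randomized ETH gives a constant $\sigma>0$ such that 3SAT with $m$ clauses cannot be solved in time $O(2^{\sigma m})$.

Let $C$ be a constant with $h^2\gamma\le Ch^{10}$ for all $h\geq 3$, and set $h=\lfloor(2C\varepsilon)^{-1/10}\rfloor$. Let $N$ be a sufficiently large constant. Then $\rho=\varepsilon N$ satisfies (1).

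Split the clauses of a formula into $h$ groups of nearly equal size. For each group, create a vertex for every assignment to its variables that satisfies the group. Join consistent assignments of different groups. The resulting graph has $\nu=O(8^{m/h})$ vertices, and it has an $h$-clique exactly when the formula is satisfiable.

An approximation algorithm with running time $f(k)\,n^b$ thus solves 3SAT in time
$$O(\nu^{4b+b_0})=O\big(2^{3(4b+b_0)m/h}\big),$$
where $b_0$ is an absolute constant. For $b=\delta/\varepsilon^{1/10}$ we have $b/h=O(\delta)$. So the exponent is less than $\sigma m$ when $\delta$ and $\varepsilon$ are small enough, a contradiction. $\square$

## 3. Proof of Theorem 3

We use the parameters
$$L=h(h-1),\quad D=h(h+1),\quad \alpha=10D,\quad \beta=\alpha D,\quad d=16\alpha\beta,\quad \gamma=17\alpha d. \tag{2}$$
Thus $\gamma=O(D^4)=O(h^8)$. Let $R=160L^2N^{8D+1}$, and choose a prime $q$ with
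$$R^2\lceil\nu^{1/D}\rceil\le q\le 2R^2\lceil\nu^{1/D}\rceil .$$

All subspaces are subspaces of $\mathbb F_q^{2D}$, and orthogonality refers to the standard bilinear form. Recall that $\dim Y^\perp=2D-\dim Y$ and $(Y^\perp)^\perp=Y$. A *state* is a subspace of dimension $D$.

We will also use the following consequence of Chebyshev's inequality. If $B$ is a binomial random variable with mean $\mu>0$, then
$$\Pr[B<\mu/2]\le 4/\mu. \tag{3}$$

**The reduction.** For every vertex $x$ of $\Gamma$, let $U_x$ be the span of $h+1$ uniformly random vectors. All these vectors are chosen independently.

Number the pairs of colors $1,\dots,L/2$. We define disjoint layers $\Omega_1,\dots,\Omega_L$ of *candidates*, and associate a subspace $S(u)$ with each candidate $u$.

- The layer $\Omega_{2i-1}$ has a candidate $u=(a,xy)$ for every vector $a$ and every edge $xy$ of $\Gamma$ whose ends have the $i$th pair of colors. We set $S(u)=\langle a\rangle+U_x+U_y$.
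- The layer $\Omega_{2i}$ has a candidate $u$ for every vector $a$. We set $S(u)=\langle a\rangle$.

A candidate is *odd* or *even* according to its layer. Let $\Omega$ be the set of all candidates, and write $S(Z)=\sum_{u\in Z}S(u)$ for $Z\subseteq\Omega$.

Keep each candidate independently with probability $\theta=40LN/q^D$, and let $V$ be the set of those kept. Define a graph $H$ on $V$ by joining nodes $u,v$ of consecutive layers whenever $S(u)\perp S(v)$.

To obtain $\mathcal G$, place $N$ identical copies of $H$ in a row. Join the last layer of each copy to the first layer of the next by the same orthogonality rule. Add a node $s$ and $k$ new nodes, each adjacent to $s$ and to the entire first layer of the first copy. In the same way, attach $t$ to the last layer of the last copy through $k$ further nodes. All edges have cost $1$. In the directed case, orient all edges from the side of $s$ to the side of $t$. The graph is simple, and its orientation is acyclic.

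Since $\nu\ge h$, we have
$$|\Omega|=\big(|E(\Gamma)|+L/2\big)q^{2D}\le\nu^2q^{2D}\le q^{4D}. \tag{4}$$
Also $q^{2D}\le(4R^2)^{2D}\nu^2=N^{O(h^4)}\nu^2$. This gives the claimed size and running time.

We say that a candidate $u$ *fits* a state $W$ if $u$ is odd and $S(u)\subseteq W$, or if $u$ is even and $S(u)\subseteq W^\perp$. Nodes in consecutive layers that fit a common state are adjacent.

**Lemma 1.** *If $\Gamma$ has an $h$-clique, then $\mathrm{opt}\le h^2k$ with probability at least $0.9$.*

*Proof.* The subspaces $U_x$ of the clique vertices span a space of dimension at most $h(h+1)=D$. Fix a state $W$ containing them. In each layer at least $q^D$ candidates fit $W$, so the expected number of those kept is at least $40LN$. By (3), except with probability at most $4L/(40LN)<0.1$, every layer of $H$ has $N$ nodes that fit $W$.

Number these nodes $1,\dots,N$ in each layer. For each pair $(i,j)$, take the path through all copies of $H$ that uses node $i$ in the odd layers and node $j$ in the even layers. These $k$ paths are edge-disjoint. Extend them to $s$ and $t$ through distinct neighbors of $s$ and $t$. The number of nodes used is $kL+2k+2\le(L+3)k\le h^2k$. $\square$

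We now isolate the properties of the random choices that are needed for part (ii). Let $Z\subseteq\Omega$. A subspace is *defined by $Z$* if it equals $S(Z')$ or $S(Z')^\perp$ for some nonempty $Z'\subseteq Z$. We say that $Z$ *pins* a candidate $u$ if there are subspaces $Y_1,Y_2$ defined by $Z$, possibly equal, such that
$$S(u)\subseteq Y_1\cap Y_2\qquad\text{and}\qquad\dim(Y_1\cap Y_2)<D.$$
The empty set pins nothing.

**Lemma 2.** *With probability at least $0.9$, both of the following hold.*

*(A) Every state contains $U_x$ for at most $h$ vertices $x$.*

*(B) Every $Z\subseteq\Omega$ with $1\le|Z|\le k$ pins fewer than $\alpha|Z|$ nodes of $V$.*

*Proof.* Fix $h+1$ vertices of $\Gamma$ and expose their $(h+1)^2=D+h+1$ random vectors in order. If all of them lie in one state, then at least $h+1$ of them lie in the span of their predecessors, while that span has dimension at most $D$. For a given set of $h+1$ positions this has probability at most $q^{-D(h+1)}$. There are at most $2^{(h+1)^2}$ sets of positions. Since $q^D\ge2^D\nu$, property (A) fails with probability at most
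$$\big(\nu\,2^{h+1}q^{-D}\big)^{h+1}\le 2^{-(D-h-1)(h+1)}<0.01 .$$

Now fix subspaces $U_x$ that satisfy (A).

*Claim:* A set $Z\subseteq\Omega$ with $|Z|\le k$ pins at most $4k^{4D}Lq^{D-1}$ candidates.

*Proof:* Every $S(Z')$ with $\emptyset\neq Z'\subseteq Z$ is spanned by the subspaces of a sequence of $2D$ members of $Z$, with repetitions allowed. So $Z$ defines at most $2k^{2D}$ subspaces, and there are at most $4k^{4D}$ intersections $Y=Y_1\cap Y_2$.

Suppose that $\dim Y<D$. Then $Y$ lies in a state, so by (A) at most $\binom h2=L/2$ edges $xy$ satisfy $U_x+U_y\subseteq Y$. Hence at most $(L/2)q^{D-1}$ odd candidates have $S(u)\subseteq Y$. The same bound holds for even candidates, since there are $L/2$ even layers. $\square$

For a fixed $Z$, the set of pinned candidates does not depend on which candidates are kept. By the claim, its size times $\theta$ is at most
$$4k^{4D}Lq^{D-1}\cdot\frac{40LN}{q^D}=\frac Rq\le q^{-1/2}.$$
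If $|Z|=z$, the probability that at least $\alpha z$ of these candidates are kept is therefore at most $q^{-\alpha z/2}=q^{-5Dz}$. By (4) there are at most $q^{4Dz}$ sets of size $z$. So (B) fails with probability at most $\sum_{z\ge1}q^{-Dz}<0.01$. $\square$

A *crossing path* is a path in the undirected graph $H$ from layer $1$ to layer $L$. It may move back and forth between layers. The next lemma is proved in Section 4.

**Lemma 3.** *Suppose that (A) and (B) hold and that $\Gamma$ has no $h$-clique. If $X\subseteq V$ and $|X|\le k$, then $H[X]$ contains at most $\gamma|X|$ edge-disjoint crossing paths.*

Lemmas 2 and 3 give part (ii) of Theorem 3 as follows. Consider $j\le k$ edge-disjoint $(s,t)$-paths in $\mathcal G$. Fix a copy of $H$, and let $X$ be the set of its nodes that lie on these paths.

Each of the paths contains a crossing path of this copy. Indeed, take its first visit to layer $L$ of the copy, and its last visit to layer $1$ of the copy before that. The part between these visits stays in the copy. By Lemma 3, either $|X|>k$ or $|X|\ge j/\gamma$, so $|X|\ge j/\gamma$ in both cases.

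Every node of $X$ has power $1$, in the directed case as well. Summing over the $N$ copies gives power at least $jN/\gamma$. Together with Lemma 1, this proves Theorem 3.

## 4. Proof of Lemma 3

Fix $H$ satisfying (A) and (B), and fix $X\subseteq V$ with $|X|\le k$. We will mark at most $\gamma|X|$ edges of $H[X]$ so that all nodes of any crossing path without marked edges fit one state. We begin with two consequences of (B).

**Lemma 4.** *If $Z'\subseteq V$ and $|Z'|\ge\beta$, then $\dim S(Z')\ge D$.*

*Proof.* Otherwise there is a nonempty $Z\subseteq Z'$ with $S(Z)=S(Z')$ and $|Z|\le D$. Note that $D\le k$, since $N>h$. The set $Z$ pins all of $Z'$, so (B) gives $|Z'|<\alpha D=\beta$, a contradiction. $\square$

A *sample* of $X'\subseteq X$ is a random subset containing each node of $X'$ independently with probability $1/(4\alpha)$.

**Lemma 5.** *Let $Z$ be a sample of a nonempty set $X'\subseteq X$.*

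*(i) Some node of $X'$ is pinned by $Z$ with probability at most $1/4$.*

*(ii) If $m\ge8$, $P\subseteq X'$, and $|P|\ge8\alpha m$, then $|P\cap Z|\ge m$ with probability at least $3/4$.*

*Proof.* By (B), the expected number of pinned nodes is at most $\alpha\,\mathbb E|Z|=|X'|/4$. This gives (i). Part (ii) follows from (3), since $|P\cap Z|$ has mean at least $2m\ge16$. $\square$

For a state $W$, let $X_W$ be the set of nodes of $X$ that fit $W$. Call $W$ *rich* if $|X_W|\ge2d$. Call an edge of $H[X]$ *loose* if its two ends do not fit a common rich state. The next two lemmas show that there are few loose edges, and that the rich states overlap little.

**Lemma 6.** *There are at most $16\alpha d\,|X|$ loose edges.*

*Proof.* Suppose not. By repeatedly deleting nodes of small degree, we obtain a nonempty graph of loose edges with minimum degree at least $16\alpha d$. Let $X'$ be its node set, and let $Z$ be a sample of $X'$.

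Fix $u\in X'$, and let $Z_u$ be the set of its neighbors in this graph that belong to $Z$. By Lemma 5(ii), with probability at least $3/4$ we have $|Z_u|\ge2d$. We show that $Z$ then pins $u$. Since $u$ is arbitrary, this contradicts Lemma 5(i).

All nodes of $Z_u$ have the parity opposite to that of $u$, and $S(u)\subseteq S(Z_u)^\perp$. By Lemma 4, $\dim S(Z_u)\ge D$.

Suppose that equality holds. Let $W=S(Z_u)$ if $u$ is even, and $W=S(Z_u)^\perp$ if $u$ is odd. Then $W$ is a state, and $u$ and all nodes of $Z_u$ fit it. So $W$ is rich, and the edges from $u$ to $Z_u$ are not loose, which is impossible.

Hence $\dim S(Z_u)>D$, so $\dim S(Z_u)^\perp<D$ and $Z$ pins $u$. $\square$

**Lemma 7.** *The rich states can be ordered as $W_1,\dots,W_r$ so that each set*
$$J_i=X_{W_i}\cap\bigcup_{j<i}X_{W_j}$$
*has fewer than $d$ nodes. Consequently, $\sum_i|X_{W_i}|\le2|X|$.*

*Proof.* We use the following claim.

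*Claim:* Let $\mathcal W$ be a nonempty family of states, and let $X'$ be the set of nodes of $X$ that fit at least two of its members. Then $|X_W\cap X'|<d$ for some $W\in\mathcal W$.

*Proof:* Suppose not. Then $X'\neq\emptyset$; let $Z$ be a sample of $X'$.

Fix $W\in\mathcal W$. At least $d/2=8\alpha\beta$ nodes of $X_W\cap X'$ have the same parity. By Lemma 5(ii), with probability at least $3/4$, at least $\beta$ of them lie in $Z$. By Lemma 4, their subspaces then span a space of dimension at least $D$. This space lies in $W$ if the nodes are odd and in $W^\perp$ if they are even, so it equals $W$ or $W^\perp$. In either case both $W$ and $W^\perp$ are defined by $Z$.

Now let $u\in X'$, and let $W\ne W'$ be members of $\mathcal W$ that $u$ fits. With probability at least $1/2$, the set $Z$ defines all four of $W,W^\perp,W',W'^\perp$. The subspace $S(u)$ lies in $W\cap W'$ or in $W^\perp\cap W'^\perp$, and both intersections have dimension less than $D$. Thus every $u\in X'$ is pinned with probability at least $1/2$, contradicting Lemma 5(i). $\square$

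Apply the claim to the family of rich states, put the resulting state last, and repeat with the remaining states. This gives the order. The sets $X_{W_i}\setminus J_i$ are pairwise disjoint. Since $|X_{W_i}|\ge2d$, each of them contains at least half of $X_{W_i}$. The bound on the sum follows. $\square$

**Proof of Lemma 3:** Assign each edge of $H[X]$ that is not loose to one rich state that both of its ends fit. Mark all loose edges. For each $i$, also mark the edges that are assigned to $W_i$ and have an end in $J_i$. Since $H$ is simple, there are at most $|J_i|\,|X_{W_i}|$ of these. By Lemmas 6 and 7, the number of marked edges is at most
$$16\alpha d\,|X|+d\sum_i|X_{W_i}|\le(16\alpha+2)\,d\,|X|\le\gamma|X|.$$
It remains to show that every crossing path in $H[X]$ has a marked edge.

Suppose that a crossing path has none. Then each of its edges is assigned to a rich state. If two consecutive edges were assigned to $W_i$ and $W_j$ with $j<i$, their common node would lie in $J_i$, and the edge assigned to $W_i$ would be marked. So all edges of the path are assigned to the same state $W$, and all its nodes fit $W$.

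The path meets every odd layer. Hence for each pair of colors, $\Gamma$ has an edge $xy$ with these colors such that $U_x+U_y\subseteq W$. These are $\binom h2$ distinct edges, and by (A) they have at most $h$ ends in total. They therefore form an $h$-clique, contrary to the assumption. $\square$
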